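# A note on a sum of squares proof of the Sim–Zhao theorem on second order cone and semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sim and Zhao related a primal second order cone program to its "arrow" semidefinite program through the map that sends a symmetric matrix to its trace and twice the off-diagonal part of its first column. They showed that, in dimension at least two, this map takes the positive semidefinite cone onto the second order cone, and the interior onto the interior. They also gave an explicit positive semidefinite preimage of each point of the cone, and showed that it is the only one at boundary points. We give a shorter, self-contained proof of their whole theorem. The inclusion of cones, its strict form and the uniqueness are all read off from one sum of squares identity for Gram vectors.

## 1. Introduction

The usual passage from a second order cone program (SOCP) to a semidefinite program (SDP) rests on the fact that, for $x=(x_0,\bar x^T)^T\in\mathbb R^{k+1}$,

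$$
\|\bar x\|\le x_0\iff \operatorname{Arw}(x):=\begin{pmatrix}x_0&\bar x^T\\ \bar x&x_0I\end{pmatrix}\succeq0. \tag{1}
$$

Let $C^{k+1}=\{x:\|\bar x\|\le x_0\}$, where $k\ge1$ throughout. Consider the SOCP pair

$$
(\mathcal P)\qquad \min\ c^Tx\quad\text{subject to}\quad a_j^Tx=b_j\ \ (j=1,\dots,m),\quad x\in C^{k+1},
$$

$$
(\mathcal D)\qquad \max\ b^Ty\quad\text{subject to}\quad c-\sum_{j=1}^m y_ja_j\in C^{k+1}.
$$

We display one cone only. For a product of cones, everything below is applied block by block. By (1), problem $(\mathcal D)$ can be rewritten as

$$
(\mathcal D')\qquad \max\ b^Ty\quad\text{subject to}\quad \operatorname{Arw}(c)-\sum_{j=1}^m y_j\operatorname{Arw}(a_j)\succeq0,
$$

and the corresponding primal SDP, with $A\bullet X=\operatorname{tr}(AX)$, is

$$
(\mathcal P')\qquad \min\ \operatorname{Arw}(c)\bullet X\quad\text{subject to}\quad \operatorname{Arw}(a_j)\bullet X=b_j\ \ (j=1,\dots,m),\quad X\succeq0.
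$$

The link between $(\mathcal P)$ and $(\mathcal P')$ was found by Sim and Zhao [6, Theorem 1], whose result is Theorem 1 below. Their proof takes a Schur complement with respect to the corner entry $X_{00}$, assumed positive. It estimates the trace of this complement and then applies the arithmetic–geometric mean inequality. For uniqueness, it completes a square to determine $X_{00}$ and then shows that the complement vanishes.

Parts of the theorem can be reached in other ways. Bonnans and Ramírez [1] treat the images of dual cones and their interiors in a general conic duality framework; see [3, Lemma 11 and Section 4.1]. The inequality in part (b) also follows from the known bound on the nuclear norm of an off-diagonal block of a positive semidefinite matrix. That bound can be derived from $2\times2$ minors [2, Lemma 3.15], and is closely tied to the semidefinite description of the nuclear norm [4]. These routes need a further argument for uniqueness. Sampourmahani, Mohammadisiahroudi and Terlaky [5] construct preimages of various ranks, and refer back to the proof in [6] for their maximal rank theorem. Further relations between the two cones are studied in [7].

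Can the inequality, its strict form and its equality case be obtained in a single step? We show that they can, by writing $x_0-\|\bar x\|$ as the sum of squares (4) below. The proof uses no Schur complement, no intermediate inequality, no duality and no case distinction on $X_{00}$. Gram factorization is of course a standard device, and our check of the explicit preimage in part (a) is the rank-one decomposition noted in [5, Section 3.3], written as a quadratic form. The contribution of this note is the derivation of parts (b) and (c) from (4).

## 2. The correspondence between $(\mathcal P)$ and $(\mathcal P')$

Let $S^{k+1}$ be the space of real symmetric matrices with rows and columns indexed by $0,\dots,k$, and let $S^{k+1}_+$ be its positive semidefinite cone. The interior of $S^{k+1}_+$ consists of the positive definite matrices, and the interior of $C^{k+1}$ is given by $x_0>\|\bar x\|$. Recall that every $X\in S^{k+1}_+$ is a Gram matrix, $X_{ij}=g_i^Tg_j$, and that the vectors $g_0,\dots,g_k$ are linearly independent when $X$ is positive definite.

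The following observation from [6] motivates the definitions. It is not needed for the proof of Theorem 1.

**Lemma 1.** *Let $X\in S^{k+1}$ and $x\in\mathbb R^{k+1}$. Then $\operatorname{Arw}(a)\bullet X=a^Tx$ for all $a\in\mathbb R^{k+1}$ if and only if*

$$
x=(\operatorname{tr}X,\ 2X_{10},\dots,2X_{k0})^T. \tag{2}
$$

*Proof.* Compare coefficients in $\operatorname{Arw}(a)\bullet X=a_0\operatorname{tr}X+2\sum_{i=1}^k a_iX_{i0}$. $\square$

**Definition 1.** For $X\in S^{k+1}$, let $M'(X)$ be the right-hand side of (2). For $x\in C^{k+1}$, let $\tilde M(x)=\{X\in S^{k+1}:M'(X)=x\}$.

**Theorem 1 (Sim and Zhao).** *Let $k\ge1$.*

*(a) For each $x\in C^{k+1}$, the set $\tilde M(x)\cap S_+^{k+1}$ is nonempty. It contains $0$ if $x=0$, and otherwise it contains*

$$
M(x):=\begin{pmatrix}\frac14\theta&\frac12\bar x^T\\[3pt] \frac12\bar x&\frac{x_0-\|\bar x\|}{2k}I+\frac{\bar x\bar x^T}{\theta}\end{pmatrix},
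\qquad \theta=x_0+\|\bar x\|+\sqrt{(x_0+\|\bar x\|)^2-4\|\bar x\|^2}. \tag{3}
$$

*If $x\in\operatorname{int}C^{k+1}$, then $M(x)\in\operatorname{int}S_+^{k+1}$.*

*(b) The map $M'$ sends $S^{k+1}_+$ into $C^{k+1}$, and $\operatorname{int}S^{k+1}_+$ into $\operatorname{int}C^{k+1}$.*

*(c) Let $0\ne x\in C^{k+1}$. The set $\tilde M(x)\cap S^{k+1}_+$ is a singleton if and only if $x_0=\|\bar x\|$. In that case its element is*

$$
\frac{xx^T}{2x_0}=\begin{pmatrix}\frac12x_0&\frac12\bar x^T\\[3pt] \frac12\bar x&\frac{\bar x\bar x^T}{2x_0}\end{pmatrix}.
$$

*Proof.* (a) The case $x=0$ is clear. Let $x\neq0$ and $r=\|\bar x\|$. Since $x_0\ge r$ and $x_0>0$, the number $\theta$ is a positive root of $\theta^2+4r^2=2(x_0+r)\theta$. Hence

$$
\operatorname{tr}M(x)=\frac{\theta^2+4r^2}{4\theta}+\frac{x_0-r}{2}=x_0,
$$

so $M(x)\in\tilde M(x)$. For every $z=(z_0,\bar z^T)^T$,

$$
z^TM(x)z=\frac1\theta\Big(\frac\theta2z_0+\bar x^T\bar z\Big)^2+\frac{x_0-r}{2k}\|\bar z\|^2\ge0 .
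$$

When $x_0>r$, equality forces $\bar z=0$ and then $z_0=0$.

(b) Let $X$ be the Gram matrix of $g_0,\dots,g_k$, and let $x=M'(X)$. Choose a unit vector $u\in\mathbb R^k$ with $\bar x=\|\bar x\|u$. Expanding the squares gives

$$
\sum_{i=1}^k\|g_i-u_ig_0\|^2=\sum_{i=1}^kX_{ii}-2\sum_{i=1}^ku_iX_{i0}+X_{00}=x_0-\|\bar x\|. \tag{4}
$$

The left-hand side is nonnegative, and it is positive when $g_0,\dots,g_k$ are linearly independent.

(c) Suppose $x_0=\|\bar x\|$, so that $u=\bar x/x_0$. Take any $X\in\tilde M(x)\cap S_+^{k+1}$; one exists by (a). Every square in (4) vanishes, so $g_i=(x_i/x_0)g_0$ for all $i$, including $i=0$. Thus $X$ is a multiple of $xx^T$. As $\operatorname{tr}X=x_0$ and $\operatorname{tr}(xx^T)=2x_0^2$, we get $X=xx^T/(2x_0)$.

If instead $x_0>\|\bar x\|$, then $M(x)$ is positive definite by (a). So $M(x)+t\operatorname{diag}(1,-1,0,\dots,0)$ lies in $\tilde M(x)\cap S_+^{k+1}$ for all small $t$, and this set is not a singleton. $\square$

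The equivalence of the two primal problems follows as in [6].

**Corollary 1.** *If $x^*$ is optimal for $(\mathcal P)$, then $\tilde M(x^*)\cap S^{k+1}_+$ is nonempty and all its elements are optimal for $(\mathcal P')$. If $X^*$ is optimal for $(\mathcal P')$, then $M'(X^*)$ is optimal for $(\mathcal P)$.*

*Proof.* By Lemma 1, $X$ and $M'(X)$ give the same values to the objective and to the equality constraints. By Theorem 1(a) and (b), $M'(S_+^{k+1})=C^{k+1}$. Therefore $M'$ maps the feasible set of $(\mathcal P')$ onto that of $(\mathcal P)$ and preserves objective values. $\square$

We add two remarks.

(i) Identity (4) comes from a factorization of a singular arrow matrix. For a unit vector $u$,

$$
\begin{pmatrix}1&-u^T\\-u&I\end{pmatrix}=\begin{pmatrix}-u^T\\ I\end{pmatrix}\begin{pmatrix}-u&I\end{pmatrix},
$$

and taking the inner product of both sides with $X$ gives (4). It is this fixed matrix that is eliminated, with the identity block as pivot, in place of the unknown $X$. This is why no pivot can vanish and why the equality case is immediate.

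(ii) Suppose $(\mathcal P)$ has a nonzero optimal solution $x^*$ on the boundary of the cone. By Theorem 1(c), the only optimal solution of $(\mathcal P')$ lying over $x^*$ has rank one. A nonzero positive semidefinite arrow matrix has a positive multiple of the $k\times k$ identity as a block, so its rank is at least $k$. Hence, for $k\ge2$, this optimal solution is not an arrow matrix, as observed in [6]. The restriction $k\ge2$ is needed here, since for $k=1$ the solution equals $\operatorname{Arw}(x^*/2)$.
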